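# Forgetting Without Gaussian Noise: Exact Continual Unlearning at Near-Optimal Excess Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

In continual learning-unlearning (CLU), a model is trained on a stream of tasks and must later remove some of them without revisiting past data. Hu, Duan and Zhang (2026) bound the post-unlearning excess risk of $\ell_2$-regularized continual learning (CL) by its own excess risk plus an unlearning loss. That loss carries a factor $\sqrt{d\ln(1/\delta)}/\varepsilon$ in dimension $d$. Under their non-convex curvature assumption, we give an algorithm that unlearns exactly, including its internal state, with an error independent of the dimension and of the order of the requests. We then determine how much smoothness helps when all $T$ tasks have comparable influence. If $m$ tasks are deleted and the loss has $q+1$ bounded derivatives, then $O(J\log T)$ stored models, for any $J\ge q\log_2T$, achieve twice the CL excess risk plus $O((m/T)^q+m/(TJ))$. No Hessian is used. Lower bounds for all certified algorithms show that both terms are necessary in high dimension, up to logarithmic factors and within explicit storage ranges.

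## 1 Introduction

A continual learner usually discards a dataset after training on it. If the owner of that dataset later asks for its removal, retraining is no longer available. Certified unlearning (Guo et al., 2020) nevertheless requires the published model to be statistically indistinguishable from one produced without the deleted data.

Hu, Duan and Zhang (2026), henceforth HDZ, formalized this problem for $\ell_2$-regularized CL. The proof of their main guarantee (their Theorem 4.1) gives

$$
\mathcal E_{\rm LU}\le \mathcal E_{\rm L}+L\gamma\Big(1+\frac{\sqrt{2d\ln(1.25/\delta)}}{\varepsilon}\Big). \tag{1}
$$

Here $\mathcal E_{\rm LU}$ is the excess risk after unlearning, $\mathcal E_{\rm L}$ is the excess risk of retraining, and $\gamma$ measures the remaining influence of the deleted tasks. Their Hessian-based method reduces $\gamma$, but it stores curvature for each task and its bound depends on the order of the requests. Both methods hide a residual under Gaussian noise, so both deteriorate as the model grows. Appendix A discusses other related work. We address two questions:

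*(i) Can CLU be certified at a cost that does not depend on $d$, $\varepsilon$ or $\delta$?*

*(ii) How small can this cost be for given smoothness and storage?*

Our contributions are the following.

- We give an exact CLU algorithm whose mean squared distance to the retrained model is at most $23\gamma R$, where $R$ is the total influence of all tasks. This holds for every admissible regularization weight and every request sequence. Combined with the method of HDZ, it is never worse than (1), and it has a dimension-free bound.
- We cancel the bias of this algorithm to any order by extrapolation, which gives the rate $(m/T)^q$.
- We prove storage lower bounds on the post-unlearning excess risk itself. They show that the exponent $q$ is optimal. With polylogarithmic storage, they also identify the optimal dependence on $d$.

The table compares the guarantees in the regime of Assumption 5.1, where $\gamma=\Theta(m/T)$. We write $d_*=d\ln(1.25/\delta)/\varepsilon^2$.

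| Method | Smoothness | Certificate | Stored vectors | Bound on $\mathcal E_{\rm LU}$ |
|---|---|---|---|---|
| HDZ, Theorem 4.1 | $q=1$ | $(\varepsilon,\delta)$ | $1$ | $\mathcal E_{\rm L}+O(\frac mT\sqrt{d_*})$ |
| HDZ, exact Hessians | $q=2$ | $(\varepsilon,\delta)$ | $O(Td)$ | $\mathcal E_{\rm L}+O((\frac mT)^2\sqrt{d_*})$ |
| Theorem 4.1 | $q=1$ | $(0,0)$ | $O(\log T)$ | $2\mathcal E_{\rm L}+O(\frac mT)$ |
| Corollary 4.2 | $q=1$ | $(\varepsilon,\delta)$ | $O(\log T)$ | $2\mathcal E_{\rm L}+O(\min\{\frac mT,(\frac mT)^2d_*\})$ |
| Theorem 5.2 | any $q$ | $(0,0)$ | $O(J\log T)$ | $\mathcal E_{\rm L}+O((\frac mT)^{q/2}+\frac m{TJ})$ and $2\mathcal E_{\rm L}+O((\frac mT)^q+\frac m{TJ})$ |

## 2 Problem formulation for CLU

### 2.1 Two-stage CLU framework

Let $\mathcal W\subseteq\mathbb R^d$ be the closed ball of radius $r\le\infty$ around the initial model $w_0$. The horizon $T$ is known.

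**Stage I: Learning.** At time $t$ the learner receives a dataset $D_t$ of $n_t$ independent samples from a distribution $\mathcal D_t$. The datasets are independent and the distributions are arbitrary. Let $\hat F_t$ and $F_t$ be the empirical and population means of the loss $\ell(\cdot,z)$. The $\ell_2$-CL update is $w_t=\Phi_t(w_{t-1})$, where

$$
\Phi_t(x)=\arg\min_{w\in\mathcal W}\ \hat F_t(w)+\frac\lambda2\|w-x\|^2 .
$$

**Stage II: Unlearning.** The learner then receives a possibly empty set $S_t\subseteq[t]$ of tasks to delete, and publishes a model $\tilde w_t$. Earlier datasets cannot be read again. The request sequence is arbitrary and unknown to the learner, but it does not depend on the samples or on the learner's randomness.

For a fixed time $t$, write $S=\bigcup_{i\le t}S_i$, $m=|S|$ and $N=t-m\ge1$. The retrained trajectory $w_i^{-S}$ starts at $w_0$, applies $\Phi_i$ when $i\notin S$, and stays unchanged when $i\in S$.

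### 2.2 Objectives and guarantees in CLU

**Definition 2.1 (Certified continual unlearning).** An algorithm is $(\varepsilon,\delta)$-certified if, for every time and request history, there is a reference distribution $\pi$ depending on the data only through the retained datasets such that, for all datasets and measurable sets $O$,

$$
\Pr(\tilde w_t\in O)\le e^\varepsilon\pi(O)+\delta,\qquad \pi(O)\le e^\varepsilon\Pr(\tilde w_t\in O)+\delta .
$$

It is *exact* if $\varepsilon=\delta=0$.

HDZ fix the reference to be a perturbation of $w_t^{-S}$, with a noise level determined by the requests. Definition 2.1 also admits learners that randomize during training, and our algorithms use this freedom. Their reference is a run of the same algorithm, with the same requests, in which the deleted tasks are blank. Accuracy is still measured against the deterministic model $w_t^{-S}$ of HDZ. Our lower bounds cover both kinds of reference.

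**Definition 2.2 (Post-unlearning excess risk).** Let $\bar F=N^{-1}\sum_{i\in[t]\setminus S}F_i$, and suppose $\bar F^\star=\inf_{\mathcal W}\bar F$ is finite. Define

$$
\mathcal E_{\rm LU}=\mathbb E\bar F(\tilde w_t)-\bar F^\star,\qquad
\mathcal E_{\rm L}=\mathbb E\bar F(w_t^{-S})-\bar F^\star,\qquad
V=\mathbb E\|\tilde w_t-w_t^{-S}\|^2 .
$$

We state the curvature assumption of HDZ in the integrated form used in their proofs.

**Assumption 2.3.** Each $\ell(\cdot,z)$ is continuously differentiable on $\mathcal W$ with $\|\nabla\ell\|\le L$. Both $\ell-\frac\mu2\|\cdot\|^2$ and $\frac M2\|\cdot\|^2-\ell$ are convex on $\mathcal W$, where $M>0$ and $\mu$ may be negative. Moreover, $\lambda>\max\{0,-\mu\}$.

We do not need their assumption that minimizers and iterates are interior. The bounds involving $2\mathcal E_{\rm L}$ use one further condition.

**Assumption 2.4 (Self-bounding).** For all $w\in\mathcal W$, $\|\nabla\bar F(w)\|^2\le2M(\bar F(w)-\bar F^\star)$.

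This is automatic when $\mathcal W=\mathbb R^d$, as one sees by taking a gradient step of size $1/M$. For the same reason, it holds whenever the upper curvature bound is global and $\mathcal W$ contains a global minimizer of $\bar F$.

Finally, let $a_i$ be the number of retained tasks in $(i,t]$, and put

$$
\rho=\frac\lambda{\lambda+\mu},\qquad \beta=\frac L\lambda,\qquad
\gamma=\beta\sum_{s\in S}\rho^{a_s},\qquad R=\beta\sum_{i=1}^t\rho^{a_i}.
$$

This $\gamma$ is exactly the quantity in (1).

## 3 Preliminary Results on Excess Risk in CL

We first reduce the post-unlearning excess risk to the approximation error $V$.

**Lemma 3.1.** Under Assumption 2.3, every algorithm with outputs in $\mathcal W$ satisfies $\mathcal E_{\rm LU}\le\mathcal E_{\rm L}+L\sqrt V$. If Assumption 2.4 also holds, then

$$
\mathcal E_{\rm LU}\le\Big(\sqrt{\mathcal E_{\rm L}}+\sqrt{MV/2}\Big)^2\le2\mathcal E_{\rm L}+MV .
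$$

HDZ substitute an explicit upper bound for $\mathcal E_{\rm L}$ in (1). For $N\ge2$ that bound is at least $Lr$, which publishing $w_0$ already achieves (Appendix C). We therefore compare with the stronger form (1). The next proposition gives a dimension-free replacement for their bound.

**Proposition 3.2.** Suppose Assumption 2.3 holds. Let $\tau_1<\dots<\tau_N$ be the retained tasks, let $w^\star$ minimize $\bar F$ over $\mathcal W$, and set

$$
\mathfrak e=\rho^N\|w_0-w^\star\|+\frac1\lambda\sum_{k=1}^N\rho^{N-k+1}\|\nabla F_{\tau_k}(w^\star)\|+\beta\Big(\sum_{k=1}^N\frac{\rho^{2(N-k+1)}}{n_{\tau_k}}\Big)^{1/2}.
$$

Then $\mathcal E_{\rm L}\le L\mathfrak e$. If $\nabla\bar F(w^\star)=0$, every algorithm with outputs in $\mathcal W$ satisfies $\mathcal E_{\rm LU}\le\frac M2(\mathfrak e+\sqrt V)^2$.

Both proofs are in Appendix C. The three terms of $\mathfrak e$ account for initialization, task heterogeneity and sampling. For $\mu>0$ and $n$ samples per task, the last term is at most $L/\sqrt{2\lambda\mu n}$. The sampling term of HDZ has order $\sqrt{d\log n/n}$.

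## 4 Sampling-based CLU

A *thinned run* with odds $o_i\ge0$ starts at $w_0$. At task $i$ it draws an independent coin $\xi_i\sim\mathrm{Bernoulli}(1/(1+o_i))$ and updates

$$
x\leftarrow\Pi_{\mathcal W}\big(x+(1+o_i)\,\xi_i\,(\Phi_i(x)-x)\big). \tag{2}
$$

When $\xi_i=0$, the run does not read $D_i$. Before projection, the conditional mean of (2) is exactly $\Phi_i(x)$.

Large odds make a run likely to avoid the deleted tasks, but they increase its variance. Odds proportional to $\rho^{i-1}$ balance these effects across tasks of different ages. Since the right scale depends on future requests, we keep one run at each dyadic scale

$$
\theta_j=\frac{2^j}{2T^2},\qquad 0\le j\le\bar j:=\big\lceil\log_2\big(2T^3\max\{1,\rho^{1-T}\}\big)\big\rceil .
$$

**Algorithm 1: Sampling-based CLU.** Start the ordinary $\ell_2$-CL run and independent thinned runs $j=0,\dots,\bar j$, with odds $o_i=\theta_j\rho^{i-1}$. At each time $t$:

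1. Update all surviving runs on $D_t$ and record their coins.
2. Receive $S_t$, and erase every run that has read a task in $S_t$.
3. If $S=\emptyset$, publish $w_t$. Otherwise, publish $w_0$ if $(N\beta)^2\le2\gamma R$ or no run survives. In all other cases, publish the surviving run with the smallest $j$.

**Theorem 4.1.** Under Assumption 2.3, Algorithm 1 is exact, and its internal state after each request does not depend on the deleted datasets. It stores at most $4+3\log_2T+T\log_2(1+\max\{\mu,0\}/\lambda)$ models. At every time and for every request sequence,

$$
V\le23\,\gamma R,\qquad \mathcal E_{\rm LU}\le\mathcal E_{\rm L}+L\sqrt{23\,\gamma R}.
$$

If Assumption 2.4 also holds, then $\mathcal E_{\rm LU}\le2\mathcal E_{\rm L}+23MR\gamma$.

The proof is in Appendix D. The bound depends only on the set of deleted tasks, so asynchronous requests cost nothing extra. The storage is $O(\log T)$ models whenever $\mu\le0$. For $\mu>0$ it remains logarithmic as long as the first task keeps an inverse-polynomial influence, that is, $\rho^T\ge T^{-O(1)}$.

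In low dimension, Gaussian noise can be cheaper. Both error bounds are known from the request history, so we can always use the better one.

**Corollary 4.2.** Let $\varepsilon,\delta\in(0,1)$. Under Assumption 2.3, there is an $(\varepsilon,\delta)$-certified algorithm with the storage of Theorem 4.1 and

$$
V\le V_*:=\min\Big\{23\gamma R,\ \gamma^2\Big(1+\frac{2d\ln(1.25/\delta)}{\varepsilon^2}\Big)\Big\}.
$$

Thus $\mathcal E_{\rm LU}\le\mathcal E_{\rm L}+L\sqrt{V_*}$, which never exceeds (1). Under Assumption 2.4, also $\mathcal E_{\rm LU}\le2\mathcal E_{\rm L}+MV_*$.

## 5 Extrapolation-based CLU and Its Optimality

We now consider the regime where all tasks have comparable influence and the model can travel a distance of constant order.

**Assumption 5.1 (Smoothness of order $q$).** For an integer $q\ge1$ and a constant $\Lambda\ge1$, each loss is $C^{q+1}$ on $\mathcal W=\mathbb R^d$, with $\|\nabla^k\ell\|\le\Lambda$ for $1\le k\le q+1$. Moreover, $w_0=0$ and $\lambda=T\ge2\Lambda$.

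Rescaling the loss covers any $\lambda$ proportional to $T$. Assumptions 2.3 and 2.4 hold with $L=M=-\mu=\Lambda$. We have $1\le\rho^T\le4^\Lambda$, so $\gamma=\Theta(m/T)$ and $R=O(1)$. The case $q=2$ corresponds to the Hessian-Lipschitz setting of HDZ.

### 5.1 Extrapolation-based unlearning algorithm for CLU

Averaging thinned runs reduces their variance but leaves the bias caused by nonlinearity. We show that this bias is a polynomial in the odds, up to a high-order remainder. Retraining corresponds to odds zero. We can therefore estimate the retrained model by extrapolating from runs whose odds are large enough for them to survive.

Let $c_0,\dots,c_{q-1}$ be the Lagrange weights satisfying $\sum_lc_lP(2^l)=P(0)$ for every polynomial $P$ of degree below $q$. For $q=2$ they are $(2,-1)$.

**Algorithm 2: Extrapolation-based CLU.** Start the ordinary run and, for each $j=1,\dots,\lceil\log_2T\rceil+q$, start $J$ independent thinned runs with constant odds $2^j$. At each time $t$:

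1. Update and erase runs as in Algorithm 1. If $S=\emptyset$, publish $w_t$.
2. Otherwise, let $\theta$ be the power of two in $[2m,4m)$. For $0\le l<q$, let $\bar x_l$ be the average of the surviving runs with odds $2^l\theta$.
3. Publish $\sum_lc_l\bar x_l$, or $w_0$ if one of these $q$ groups is empty.

### 5.2 Post-unlearning excess risk of extrapolation-based CLU

**Theorem 5.2.** Suppose Assumption 5.1 holds and $J\ge q\log_2T$. Algorithm 2 is exact, including its internal state, and stores $J(\lceil\log_2T\rceil+q)+1$ models. There is a constant $C=C(q,\Lambda)$ such that, at every time and for every request sequence,

$$
\mathcal E_{\rm LU}\le\mathcal E_{\rm L}+C\Big[\Big(\frac mT\Big)^{q/2}+\frac m{TJ}\Big],
\qquad
\mathcal E_{\rm LU}\le2\mathcal E_{\rm L}+C\Big[\Big(\frac mT\Big)^{q}+\frac m{TJ}\Big].
$$

The proof is in Appendix E.1. For $q=2$, the first bound has the order of (1) with the entire noise term removed, and it needs only $O(\log^2T)$ models. The second bound reaches $(m/T)^q$ once $J\ge(T/m)^{q-1}$. The storage remains linear in $d$ for every $q$.

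### 5.3 Lower bounds under limited storage

An algorithm *stores $B$ bits per parameter*, for an integer $B\ge1$, if it carries a string of $Bd$ bits from one time step to the next. Its random seed and the request history are free, and its computation is unrestricted.

**Theorem 5.3.** For each $q\ge1$ there are constants $\Lambda_q,C,c>0$ with the following property. Let $\Lambda\ge\Lambda_q$, $m\le T/8$, $\varepsilon\le1$ and $\delta\le1/20$. Consider any algorithm that stores $B$ bits per parameter and is $(\varepsilon,\delta)$-certified on all streams satisfying Assumption 5.1. Let $\mathrm{Gap}$ be the supremum of $\mathcal E_{\rm LU}-2\mathcal E_{\rm L}$ at time $T$, over such streams with at most $m$ deletions.

(i) If $m,d\ge CB$, then
$$\mathrm{Gap}\ge c\min\Big\{\frac m{TB},\ \frac{d\,m^2}{T^2B^2}\Big\}.$$

(ii) If $m\ge C\ln(2B)$ and $d\ge(T/m)^{C\ln(2B)}$, then
$$\mathrm{Gap}\ge\frac{c}{\ln^{3q+1}(2B)}\Big(\frac mT\Big)^q.$$

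(iii) For exact algorithms, the dimension condition in (ii) can be replaced by $d\ge C(T/m)\ln^2(2B)$.

The proof is in Appendix E.2. The factor $2$ can be replaced by any larger constant, at the price of a smaller $c$. The hard samples have long descriptions, as they must, since a learner able to store all its samples could retrain.

Under Assumption 5.1, our algorithms need only $O(\log(dT))$ bits per stored coordinate (Appendix E.3). For fixed positive $\varepsilon,\delta$, and under the conditions of Theorem 5.3, we obtain the following conclusions up to logarithmic factors in $d$, $T$ and $B$.

- With polylogarithmic $B$, the optimal gap is $\min\{m/T,\ d(m/T)^2\}$. Corollary 4.2 attains it.
- In high dimension and for $B\le m/C$, the optimal gap is $(m/T)^q+m/(TB)$. Theorem 5.2 attains it.
- In high dimension and for $B\ge(T/m)^{q-1}$, the optimal gap is $(m/T)^q$. By (iii), exact algorithms cannot improve this rate by storing Hessians or derivative tensors of any fixed order.

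## 6 Conclusion

The dependence of (1) on $d$, $\varepsilon$ and $\delta$ can be removed by keeping thinned copies of the learner. Extrapolating between these copies converts smoothness into a faster rate, with an optimal exponent.

Some cases remain open. The bounds need not match when $m/C<B<(T/m)^{q-1}$, and Theorem 5.3(ii) requires quasi-polynomial dimension when $B$ is polynomial in $T$. The higher-order and optimality results concern $\lambda$ proportional to $T$. Requests chosen in response to published models are not covered.

## Appendix A: Related works

The closest work is HDZ, whose setting and objective we use. Hu, Schölkopf and Sanyal (2025) study deletions in online convex optimization. They also compare with a run in which deleted items are blank, and their Gaussian mechanisms give dimension-dependent regret. Liu et al. (2022) and Özdenizci et al. (2025) obtain exact task removal by isolating task-specific parameters. Quan et al. (2026) obtain exact continual unlearning for ridge regression.

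Kuang and Xia (2026), Shang et al. (2026) and Benarroch et al. (2026) analyze repeated deletions from a batch-trained model, using Newton steps or fine-tuning on retained data. Regehr et al. (2026) nearly determine the minimax risk for smooth strongly convex batch learning, and leave storage constraints open. Lower bounds for other models of restricted storage appear in Huang and Canonne (2023), Cherapanamjeri et al. (2025) and Radić et al. (2026).

Several of our tools come from earlier work:

- Restricting which data a submodel reads underlies sharding (Bourtoule et al., 2021) and unlearning by subsampling (Ullah et al., 2021). Those methods recompute the affected training, which is unavailable here.
- Lemma E.1 follows the weak-error method of Talay and Tubaro (1990). Dieuleveut et al. (2020) apply Richardson extrapolation to the step size of SGD, whereas we apply it to sampling odds.
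- The use of self-bounding follows Srebro et al. (2010). The fixed-point identity in Proposition 3.2 is standard for proximal methods; see Khaled and Jin (2023).
- The resampling step of the lower bound is in the tradition of fingerprinting (Bun et al., 2014).

## Appendix B: Notation and Conventions

Derivatives are measured in operator norm. For a vector-valued map $f$, write $|f|_k=\max_{1\le l\le k}\sup_x\|\nabla^lf(x)\|$. Constants $C,c$ may change between occurrences and never depend on $d$.

The point $w=\Phi_i(x)$ is characterized by
$$\langle\nabla\hat F_i(w)+\lambda(w-x),\,w'-w\rangle\ge0\quad\text{for all }w'\in\mathcal W.$$
Taking $w'=x$ gives the first inequality below. Adding the conditions for two inputs gives the second:

$$
\|\Phi_i(x)-x\|\le\beta\quad(x\in\mathcal W),\qquad
\|\Phi_i(x)-\Phi_i(x')\|\le\rho\|x-x'\|\quad(x,x'\in\mathbb R^d). \tag{3}
$$

In particular, $\|\Phi_i(x)-w_0\|\le\min\{1,\rho\}\|x-w_0\|+\beta$ on $\mathcal W$, so

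$$
\|w_t^{-S}-w_0\|\le\min\{N\beta,R\}. \tag{4}
$$

If $\mu>0$, strong convexity and the gradient bound give $\operatorname{diam}\mathcal W\le2L/\mu$.

## Appendix C: Missing details from Section 3

**Proof of Lemma 3.1.** The first claim follows from Lipschitz continuity and Jensen's inequality. The upper curvature bound gives

$$
\mathcal E_{\rm LU}\le\mathcal E_{\rm L}+\mathbb E\langle\nabla\bar F(w_t^{-S}),\tilde w_t-w_t^{-S}\rangle+\frac M2V. \tag{5}
$$

By Cauchy–Schwarz and Assumption 2.4, the middle term is at most $\sqrt{2M\mathcal E_{\rm L}V}$. ∎

**Proof of Proposition 3.2.** The optimality condition gives $\Phi_i(w^\star+\nabla\hat F_i(w^\star)/\lambda)=w^\star$. Hence, by (3),
$$\|\Phi_i(x)-w^\star\|\le\rho\|x-w^\star-\nabla\hat F_i(w^\star)/\lambda\|.$$
Let $e_k^2=\mathbb E\|w^{-S}_{\tau_k}-w^\star\|^2$, with $e_0=\|w_0-w^\star\|$. The gradient $\nabla\hat F_{\tau_k}(w^\star)$ is independent of the preceding iterate and has variance at most $L^2/n_{\tau_k}$. Therefore

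$$
e_k^2\le\rho^2\Big[\big(e_{k-1}+\|\nabla F_{\tau_k}(w^\star)\|/\lambda\big)^2+\beta^2/n_{\tau_k}\Big].
$$

For $a,b,v\ge0$ we have $\sqrt{(a+b)^2+v^2}\le a+\sqrt{b^2+v^2}$, so induction gives $e_N\le\mathfrak e$. The first claim follows from Lipschitz continuity. The second follows from $\bar F(w)-\bar F^\star\le\frac M2\|w-w^\star\|^2$ and Minkowski's inequality. ∎

**The explicit bound of HDZ.** Their Theorem 3.1 bounds $\mathcal E_{\rm L}$ by a nonnegative sampling term plus
$$Lr\Big(2\kappa\frac{N-1}N\sum_{j=0}^{N-1}\rho^j+\rho^N\Big),\qquad\text{with }\kappa\ge|1-\rho|.$$
For $N\ge2$, the bracket is at least $|1-\rho^N|+\rho^N\ge1$.

## Appendix D: Missing details from Section 4

### D.1 Proof of Theorem 4.1

Fix the datasets and requests. The coins and requests determine which runs survive and which one is published. A surviving run has read only retained datasets. Thus, for every value of the coins, changing the deleted datasets changes neither the state nor the output. This proves exactness. The number of models is $\bar j+2$, which gives the storage bound.

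By Lemma 3.1, it remains to bound $V$. If $S=\emptyset$, then $V=0$. If $(N\beta)^2\le2\gamma R$, then (4) gives $V\le2\gamma R$. Assume that neither case holds, and set
$$\theta_*=\sum_{s\in S}\rho^{1-s}.$$
By a union bound, run $j$ is erased with probability at most $\theta_*/\theta_j$. These events are independent across $j$.

**Step 1: The scales cover $\theta_*$.** We have $\theta_*\le T\max\{1,\rho^{1-T}\}\le\theta_{\bar j}$. If $\rho\le1$, then $\theta_*\ge1\ge\theta_0$. If $\rho>1$, then

$$
N^2>\frac{2\gamma R}{\beta^2}\ge2m\sum_{j=0}^{N-1}\rho^j\ge2N+N(N-1)\,m\ln\rho .
$$

It follows that $\rho^{N-1}<N^2/2$ and $\rho^m<e$. Hence $\rho^{t-1}<2T^2$, and $\theta_*\ge\rho^{1-t}\ge\theta_0$.

**Step 2: The selected scale is small.** Let $j_0$ be the first index with $\theta_{j_0}\ge\theta_*$, so that $\theta_{j_0}<2\theta_*$. Let $\hat\theta$ be the scale of the published run, with $\hat\theta=0$ if none survives. Selecting an index of at least $j_0+k$ requires the erasure of runs $j_0,\dots,j_0+k-1$. This has probability at most $2^{-k(k-1)/2}$. Thus

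$$
\mathbb E\hat\theta\le\theta_{j_0}\Big(1+\sum_{k\ge1}2^{k-1}2^{-k(k-1)/2}\Big)\le8\theta_*. \tag{6}
$$

Since $a_s\le t-s$, we also have $\theta_*\le\max\{1,\rho^{1-T}\}\gamma/\beta$. All runs are therefore erased with probability at most $\theta_*/\theta_{\bar j}\le\gamma/(T\beta)$. By (4), the squared error in that case is at most $T\beta R$. This event contributes at most $\gamma R$ to $V$.

**Step 3: Choosing a starting time.** Let $b_i=|S\cap(i,t]|$, so that $t-i=a_i+b_i$. We choose a time $t_0$ such that

$$
\rho^{b_s-b_i}\le e\qquad\text{for all }s\in S\text{ and }t_0<i\le t. \tag{7}
$$

If $\rho\ge1$, take $t_0=0$ and use $\rho^m\le e$. If $\rho<1$, take the smallest $t_0\ge0$ with $\rho^{-b_{t_0}}\le e$.

Suppose $t_0>0$. Minimality gives $b_{t_0-1}>1/\ln(1+\mu/\lambda)\ge\lambda/\mu$. Every deleted task $s\ge t_0$ has $a_s\le a_{t_0}$, so $\gamma\ge(L/\mu)\rho^{a_{t_0}}$. The diameter bound then shows that every run satisfies

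$$
\rho^{2a_{t_0}}\|x_{t_0}-w_{t_0}^{-S}\|^2\le4\gamma^2 . \tag{8}
$$

For $t_0=0$, the left side of (8) is zero.

**Step 4: Summing the variance.** Condition on all coins of deleted tasks. This fixes the selected run and leaves the distribution of its other coins unchanged. Apply Lemma D.1 below, and average using (6) and (8):

$$
V\le\gamma R+4\gamma^2+8\beta^2\sum_{s\in S}\ \sum_{t_0<i\le t,\ i\notin S}\rho^{2a_i+i-s}.
$$

The exponent equals $a_i+a_s+b_s-b_i$. By (7), the last term is at most $8e\,\gamma(R-\gamma)$. Hence $V\le(1+8e)\gamma R\le23\gamma R$. ∎

**Lemma D.1.** Conditional on $\xi_s=0$ for all $s\in S$, a thinned run satisfies, for $0\le t_0\le t$,

$$
\mathbb E\|x_t-w_t^{-S}\|^2\le\rho^{2a_{t_0}}\mathbb E\|x_{t_0}-w_{t_0}^{-S}\|^2+\beta^2\sum_{t_0<i\le t,\ i\notin S}\rho^{2a_i}o_i .
$$

*Proof.* Neither trajectory moves at a deleted task. At a retained task, projection cannot increase the distance to $w_i^{-S}$. The weight $(1+o_i)\xi_i$ has mean $1$ and variance $o_i$. Hence

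$$
\mathbb E\big[\|x_i-w_i^{-S}\|^2\mid x_{i-1}\big]\le\|\Phi_i(x_{i-1})-\Phi_i(w_{i-1}^{-S})\|^2+o_i\|\Phi_i(x_{i-1})-x_{i-1}\|^2 .
$$

Apply (3) and iterate. ∎

### D.2 Proof of Corollary 4.2

Run Algorithm 1, but keep updating the ordinary model $w_t$ after deletions. Use the output of Algorithm 1 when the first term of $V_*$ is smaller. Otherwise publish
$$\Pi_{\mathcal W}\big(w_t+\mathcal N(0,\sigma^2I)\big),\qquad\sigma=\gamma\sqrt{2\ln(1.25/\delta)}/\varepsilon.$$

By (3), a deleted task adds at most $\beta$ to $\|w_i-w_i^{-S}\|$, and a retained task multiplies it by at most $\rho$. Thus $\|w_t-w_t^{-S}\|\le\gamma$, as in HDZ. Two Gaussians with covariance $\sigma^2I$ and means at distance at most $\gamma$ are $(\varepsilon,\delta)$-indistinguishable (Dwork and Roth, 2014, Theorem A.1). Projection preserves this property and gives $V\le\gamma^2+d\sigma^2$. The choice of branch does not depend on the data. ∎

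## Appendix E: Missing details from Section 5

### E.1 Proof of Theorem 5.2

Exactness follows as in Appendix D.1. Fix the datasets and suppose $m\ge1$, since otherwise the output is $w_t^{-S}$.

A run with odds at least $2m$ survives with probability at least $1/2$. Let $J_l$ be the number of survivors at odds $2^l\theta$. It is binomial, so
$$\Pr(J_l=0)\le2^{-J}\le T^{-q},\qquad\mathbb E\big[J_l^{-1};\,J_l\ge1\big]\le2\,\mathbb E(J_l+1)^{-1}\le4/J .$$
The algorithm therefore falls back to $w_0$ with probability at most $qT^{-q}$. By (4), its error is then at most $\Lambda$.

Now condition on coins of the deleted tasks for which every $J_l\ge1$. The survivors are independent thinned runs on the retained tasks, and all selected odds lie in $[1,2^{q+1}m]$. Apply Lemma E.1 below with $k=q$ and $f$ the identity. Since $\sum_lc_lP(2^l\theta)=P(0)=w_t^{-S}$, the conditional bias is at most $C(m/T)^{q/2}$. By Lemma D.1, the conditional variance is at most $C\sum_lm/(TJ_l)$. Averaging over the coins gives

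$$
\|\mathbb E\tilde w_t-w_t^{-S}\|\le C\Big(\frac mT\Big)^{q/2},\qquad
V\le C\Big[\Big(\frac mT\Big)^q+\frac m{TJ}\Big].
$$

Both estimates hold for every choice of datasets. The first claim of the theorem follows from (5), and the second from Lemma 3.1. ∎

**Lemma E.1.** Suppose Assumption 5.1 holds. Number the retained tasks $1,\dots,N$. Let $w_i$ be their ordinary trajectory and $x_i$ their thinned trajectory with constant odds $\theta$. For $1\le k\le q$, $0\le i\le N$ and every $C^k$ map $f:\mathbb R^d\to\mathbb R^d$ with $|f|_k<\infty$, there is a polynomial $P$ of degree below $k$ such that $P(0)=f(w_i)$ and

$$
\|\mathbb Ef(x_i)-P(\theta)\|\le C|f|_k(\theta/T)^{k/2}\qquad\text{for all }1\le\theta\le2^{q+1}T .
$$

*Proof.* The map $\Phi_j$ is the inverse of $\mathrm{id}+\nabla\hat F_j/T$. Its derivative $(I+\nabla^2\hat F_j(\Phi_j)/T)^{-1}$ has norm at most $2$. Repeated differentiation gives $|\Phi_j|_q\le C$. Hence $\Delta_j:=\Phi_j-\mathrm{id}=-\nabla\hat F_j(\Phi_j)/T$ satisfies

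$$
\|\nabla^l\Delta_j\|\le C/T\qquad(0\le l\le q). \tag{9}
$$

In the chain rule for $\nabla^l(f\circ\Phi_j)$, one term contains only copies of $\nabla\Phi_j=I+\nabla\Delta_j$. Every other term contains a higher derivative of $\Delta_j$. Therefore $|f\circ\Phi_j|_k\le(1+C/T)|f|_k$. It follows that the maps
$$g_j=f\circ\Phi_i\circ\dots\circ\Phi_{j+1}\qquad(0\le j\le i),$$
with $g_i=f$, satisfy $|g_j|_k\le C|f|_k$.

We use induction on $k$. For $k=1$, take $P=f(w_i)$ and use the bound $\mathbb E\|x_i-w_i\|^2\le C\theta/T$ from Lemma D.1.

Let $k\ge2$. Write $x_j=\Phi_j(x_{j-1})+Z_j\Delta_j(x_{j-1})$, where $Z_j=(1+\theta)\xi_j-1$ has mean zero and is independent of $x_{j-1}$. For $l\ge2$,

$$
\pi_l(\theta):=\mathbb EZ_j^l=\frac{\theta^l+(-1)^l\theta}{1+\theta},\qquad\mathbb E|Z_j|^l\le\theta^{l-1}.
$$

The numerator vanishes at $\theta=-1$. Thus $\pi_l$ is a polynomial of degree $l-1$, and $\pi_l(0)=0$. Telescoping and Taylor's theorem give

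$$
\begin{aligned}
\mathbb Ef(x_i)-f(w_i)&=\sum_{j=1}^i\mathbb E\big[g_j(x_j)-g_j(\Phi_j(x_{j-1}))\big]\\
&=\sum_{j=1}^i\sum_{l=2}^{k-1}\frac{\pi_l(\theta)}{l!}\,\mathbb Ef_{j,l}(x_{j-1})+O\big(|f|_k(\theta/T)^{k-1}\big),
\end{aligned}
$$

where $f_{j,l}(x)=\nabla^lg_j(\Phi_j(x))[\Delta_j(x),\dots,\Delta_j(x)]$.

The map $f_{j,l}$ does not depend on $\theta$, and (9) gives $|f_{j,l}|_{k-l}\le C|f|_kT^{-l}$. By induction, replace each $\mathbb Ef_{j,l}(x_{j-1})$ by a polynomial of degree below $k-l$. The double sum becomes a polynomial of degree at most $k-2$ that vanishes at zero. The total replacement error is at most

$$
C|f|_k\sum_{l=2}^{k-1}(\theta/T)^{\,l-1+(k-l)/2}.
$$

These exponents and $k-1$ are all at least $k/2$, and $\theta/T\le2^{q+1}$. This completes the induction. ∎

### E.2 Proof of Theorem 5.3

We construct a random stream on which retraining is nearly optimal, and on which a good output must evaluate a large random tensor at the retained data. We then split this evaluation into two parts. Limited storage controls the first part. Storage and certification together control the second. Constants in this proof depend only on $q$.

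**Step 1: Parameters.** Put $T_1=\lfloor T/4\rfloor$ and $d_y=\lceil d/2\rceil$, and choose:

| Case | $K$ | $k$ | $Q$ | $n$ |
|---|---|---|---|---|
| (i) | $1$ | $2\cdot10^5B$ | $1$ | $\min\{\lfloor T_1/m\rfloor,\lfloor d/(2k)\rfloor\}$ |
| (ii) | $\lceil\log_2(10^5B)\rceil$ | $4$ | $K2^K$ | $\lfloor T_1/m\rfloor$ |
| (iii) | $\lceil\log_2(10^5B)\rceil$ | $4$ | $1$ | $\lfloor T_1/m\rfloor$ |

Set
$$H=\mathbb R^{knQ},\qquad b=\Big\lfloor\frac m{Kk}\Big\rfloor,\qquad\alpha=\Big(\frac2k\Big)^K,\qquad\eta=\frac bT\sqrt{k(n-1)} .$$
For large enough $C$, the hypotheses imply in all three cases

$$
b\ge1,\quad n\ge2,\quad Kknb\le T_1,\quad K^2\dim H\le d/2,\quad d_y\ge10^5,\quad\alpha B\le10^{-5}. \tag{10}
$$

In cases (i) and (ii), they also imply

$$
n^K\le10^{-5}d_y,\qquad\Big(1+\frac1{kQ}\Big)^K-1\le\alpha . \tag{11}
$$

For the dimension requirements in case (ii), it suffices that $d\ge(T/m)^{K+1}\ge(4n)^{K+1}$. Finally,

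$$
\eta^2\ge\frac{m^2n}{8K^2kT^2},\qquad\eta\sqrt K\le\frac1{4\sqrt{Kkn}}\le\frac1{20}. \tag{12}
$$

Write $w=(u_1,\dots,u_K,y)$ with $u_c\in H$ and $y\in\mathbb R^{d_y}$. Any remaining coordinates enter the losses only through $\|w\|$.

**Step 2: A smooth tensor loss.** Let $\Theta:H^{\otimes K}\to\mathbb R^{d_y}$ have independent standard Gaussian entries, and define
$$\mathcal T(w)=d_y^{-1/2}\langle y,\Theta(u_1\otimes\dots\otimes u_K)\rangle .$$
Let $\|\mathcal T\|$ be its supremum over unit vectors $y,u_1,\dots,u_K$.

For unit vectors, $\|\bigotimes x_i-\bigotimes x_i'\|^2\le\sum\|x_i-x_i'\|^2$, because $1-\prod s_i\le\sum(1-s_i)$ for $s_i\in[-1,1]$. The Sudakov–Fernique inequality states that a centered Gaussian process with smaller mean squared increments has a smaller expected supremum. Comparing with a sum of independent linear Gaussian processes gives
$$\mathbb E\|\mathcal T\|\le1+K\sqrt{\dim H/d_y}\le2.$$
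Call $\Theta$ *good* if $\|\mathcal T\|\le40$. This has probability at least $19/20$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$. Put $G(w)=\mathcal T(w)\chi(\|w\|^2-K)$.

On the support of $G$ we have $\|w\|^2\le K+2$. By the AM–GM inequality, the product of the norms of any $K+1-j$ blocks of $w$ is then at most $e^{(j+1)/2}$. The block norms of a unit direction sum to at most $\sqrt{K+1}$. For good $\Theta$, this gives $\|\nabla^j\mathcal T\|\le40e^{(j+1)/2}(K+1)^{j/2}$ on the support. The $j$-th derivative of the cutoff has norm at most $CK^{j/2}$. Hence $\|\nabla^jG\|\le CK^{j/2}$ for $j\le q+1$.

For good $\Theta$, define

$$
g(w)=\begin{cases}-(A/\eta)\,G(w),\quad A=c_q\eta,&\text{in case (i)},\\[2pt]
-A\eta\,G(w/\eta),\quad A=c_q\eta^qK^{-(q+1)/2},&\text{in cases (ii) and (iii)}.\end{cases}
$$

Otherwise set $g=0$. Since $\eta\le1$, a small enough constant $c_q>0$ ensures $|g|_{q+1}\le\kappa:=1/100$.

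**Step 3: The stream.** Split $H$ into orthogonal $Q$-dimensional subspaces indexed by $(j,i)\in[k]\times[n]$. For $c\in[K]$, let $v_{c,j,i}$ be a uniformly random signed basis vector in subspace $(j,i)$. Let $I_{c,j}$ be uniform on $[n]$. All these variables and $\Theta$ are independent.

Fix a smooth radial function $h$ that equals $\|w\|^2/2$ on the unit ball, whose radial derivative is nondecreasing, and constant beyond radius $2$. Each task distribution is a point mass on a sample that encodes the task's loss. The stream consists of the following tasks, in order:

1. $T_1$ tasks with loss $(T/T_1)h$.
2. For each $(c,j,i)$, a group of $b$ tasks with loss $-\langle v_{c,j,i},u_c\rangle\chi(\|w\|^2)$.
3. $T_1$ tasks with loss $(T/T_1)g$.
4. Tasks with zero loss until time $T$. There is at least one.

The derivatives of orders $1,\dots,q+1$ of these losses are bounded by a constant $\Lambda_q$. At time $T$, request the deletion of the groups $(c,j,I_{c,j})$. This removes $Kkb\le m$ tasks. Define

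$$
\phi_c=\frac1{\sqrt{k(n-1)}}\sum_j\sum_{i\ne I_{c,j}}v_{c,j,i},\qquad
\phi=\bigotimes_c\phi_c,\qquad w^\circ=(\eta\phi_1,\dots,\eta\phi_K,0).
$$

Each $\phi_c$ is a unit vector, and $\|w^\circ\|\le1/20$ by (12). Put $g^\circ=-\nabla g(w^\circ)$. For good $\Theta$,
$$g^\circ=\big(0,\ A\,\Theta\phi/\sqrt{d_y}\big).$$
The vector $\Theta\phi$ is standard Gaussian, so $\mathbb E\|g^\circ\|^2\le A^2$.

**Step 4: Retraining is nearly optimal.** The retained objective is $\bar F=(T/N)\Psi$, where $1\le T/N\le8/7$ and
$$\Psi(w)=h(w)-\langle w^\circ,w\rangle\chi(\|w\|^2)+g(w).$$
Outside the unit ball, the radial derivative of $\Psi$ is at least $1-9\|w^\circ\|-\kappa>0$. Inside it, the Hessian of $\Psi$ lies between $(1-\kappa)I$ and $(1+\kappa)I$.

The minimizer $w^\star$ therefore lies in the unit ball and satisfies $w^\star-w^\circ=-\nabla g(w^\star)$. Since $\nabla g$ is $\kappa$-Lipschitz, $\|w^\star-w^\circ\|\le\|g^\circ\|/(1-\kappa)$, and hence

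$$
\|w^\star-w^\circ-g^\circ\|\le2\kappa\|g^\circ\|. \tag{13}
$$

Retraining stays at $0$ during the first part of the stream. In the second part it remains where $\chi=1$, and each retained task adds $v_{c,j,i}/T$ to $u_c$. It thus reaches $w^\circ$. Its iterates $z_l$ in the third part satisfy
$$z_l-w^\circ=-\frac1{T_1}\sum_{i=1}^l\nabla g(z_i).$$
This gives $\max_l\|z_l-w^\circ\|\le\|g^\circ\|/(1-\kappa)$, so $w_T^{-S}=z_{T_1}$ also satisfies (13) in place of $w^\star$. Averaging over the stream,

$$
\mathbb E\,\mathcal E_{\rm L}\le\frac87\cdot\frac{1+\kappa}2\,(4\kappa)^2A^2\le11\kappa^2A^2 . \tag{14}
$$

**Step 5: The output is poorly aligned with $\Theta\phi$.** Let $Y$ be the normalized $y$-block of the published model, with $Y=0$ if this block vanishes. We claim that

$$
\Pr\big(\langle Y,\Theta\phi\rangle<\sqrt{d_y}/4\big)\ge1/6 . \tag{15}
$$

Define
$$e_c=\sqrt{\frac{n-1}k}\sum_jv_{c,j,I_{c,j}},\qquad\psi=\bigotimes_c(\phi_c-e_c),\qquad\zeta=\phi-\psi .$$
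Since $e_c\perp\phi_c$ and $\|e_c\|^2=n-1$, we have $\|\psi\|^2=n^K$ and $\|\zeta\|^2=n^K-1$.

*The part $\psi$.* We can write
$$\phi_c-e_c=\frac1{\sqrt{k(n-1)}}\sum_j\Big(\sum_iv_{c,j,i}-n\,v_{c,j,I_{c,j}}\Big).$$
Given $v$, the bracketed vectors are independent, centered and supported on orthogonal subspaces. Each has second moment matrix at most $nI$. Since $n/(n-1)\le2$ and the blocks are independent,

$$
\mathbb E[\psi\psi^\top\mid v]\preceq\alpha I . \tag{16}
$$

*The part $\zeta$.* Let $v'$ be $v$ with the vectors of the deleted groups independently resampled. Let $Y'$ be the output direction on the stream built from $(\Theta,v')$, with the same request. The collection $v'$ is independent of the indices $(I_{c,j})$.

Given $v'$ and these indices, the $\phi_c$ are fixed, and the $e_c$ are independent and centered. Thus $\zeta$ has conditional mean zero. In its expansion over the nonempty sets of factors $e_c$, distinct terms are uncorrelated. Moreover,
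$$\mathbb E[e_ce_c^\top\mid v']=\frac{n-1}{knQ}I,\qquad\mathbb E[\phi_c\phi_c^\top\mid v']\preceq I.$$
Independence of the blocks now gives

$$
\mathbb E[\zeta\zeta^\top\mid v']\preceq\Big[\Big(1+\frac1{kQ}\Big)^K-1\Big]I . \tag{17}
$$

*Using the storage bound.* Fix the seed. The output is a function of the request and of the string stored at time $T-1$. This string takes at most $2^{Bd}$ values. Given $v$, it depends only on $\Theta$. Lemma E.2 below therefore applies to $(Y,\psi)$, with $\omega$ the deleted indices. Given $v'$, it applies in the same way to $(Y',\zeta)$, with $\omega$ the deleted indices together with the deleted vectors of $v$.

*Cases (i) and (ii).* By (10), (11), (16) and (17), both $\mathbb E\langle Y,\Theta\psi\rangle^2$ and $\mathbb E\langle Y',\Theta\zeta\rangle^2$ are at most
$$2n^K+3\alpha Bd\le8\cdot10^{-5}d_y.$$
Each inner product thus has magnitude at least $\sqrt{d_y}/8$ with probability at most $0.006$.

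For fixed $\Theta,v,v'$ and request, the two streams have the same retained data. Comparing both outputs with their common reference gives
$$\Pr\big(|\langle Y,\Theta\zeta\rangle|\ge\sqrt{d_y}/8\big)\le0.006\,e^{2\varepsilon}+(1+e^\varepsilon)\delta<0.24 .$$
Since $\phi=\psi+\zeta$, this proves (15).

*Case (iii).* By exactness, $\mathbb E\langle Y,\Theta\zeta\rangle=\mathbb E\langle Y',\Theta\zeta\rangle=0$. Put $X=\langle Y,\Theta\phi\rangle/\sqrt{d_y}$. The first bound of Lemma E.2 and (16) give
$$\mathbb EX\le\sqrt{2\alpha Bd/d_y}<0.007.$$
Also $X\ge-Z$, where $Z=\|\Theta\phi\|/\sqrt{d_y}$ satisfies $\mathbb E(Z-1)_+\le\mathbb E|Z^2-1|\le\sqrt{2/d_y}<0.005$. With $p=\Pr(X<1/4)$, we obtain
$$0.007\ge\frac{1-p}4-p-0.005.$$
Hence $p\ge1/6$, which proves (15).

**Step 6: From alignment to risk.** By Chebyshev's inequality, $\Pr(\|\Theta\phi\|<\sqrt{d_y}/2)\le4/d_y$. So with probability at least $1/6-1/20-4/d_y\ge1/10$, the event in (15) holds, $\Theta$ is good, and $\|\Theta\phi\|\ge\sqrt{d_y}/2$.

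On this event $\|g^\circ\|\ge A/2$ and $\langle Y,\Theta\phi\rangle<\|\Theta\phi\|/2$. Every nonnegative multiple of $Y$ is then at distance at least $\frac{\sqrt3}2\|g^\circ\|$ from the $y$-block of $g^\circ$.

Project the output onto the unit ball. This preserves $Y$ and does not increase $\Psi$. By (13), the projected point is at distance at least $0.8\|g^\circ\|\ge0.4A$ from $w^\star$. Strong convexity gives excess risk at least $\frac{1-\kappa}2(0.4A)^2\ge A^2/13$. Together with (14),

$$
\mathbb E[\mathcal E_{\rm LU}-2\mathcal E_{\rm L}]\ge\frac{A^2}{130}-22\kappa^2A^2\ge\frac{A^2}{200}.
$$

Some fixed stream and request attain this value. A smaller $\kappa$ accommodates any constant in place of $2$.

It remains to substitute (12). In case (i), $n\ge\min\{T/(8m),d/(4k)\}$ and $k=\Theta(B)$, which gives the first claim. In the other cases $n\ge T/(8m)$, so $\eta^2\ge cm/(TK^2)$ and
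$$A^2\ge c\,(m/T)^qK^{-(3q+1)}.$$
Since $K=O(\ln(2B))$, the proof is complete. ∎

**Lemma E.2.** Let $\Theta$ be a standard Gaussian matrix independent of a random variable $\omega$. Suppose a vector $a(\omega)$ satisfies $\|a\|^2\le U$ and $\mathbb Eaa^\top\preceq\alpha I$. For any $2^s$ maps $Y_\sigma(\omega)$ into the unit ball,

$$
\mathbb E_\Theta\max_\sigma\mathbb E_\omega\langle Y_\sigma,\Theta a\rangle\le\sqrt{2\alpha s},
\qquad
\mathbb E_\Theta\max_\sigma\mathbb E_\omega\langle Y_\sigma,\Theta a\rangle^2\le2U+3\alpha s .
$$

*Proof.* The matrix $\Sigma_\sigma=\mathbb E_\omega(Y_\sigma\otimes a)(Y_\sigma\otimes a)^\top$ has trace at most $U$ and satisfies $\Sigma_\sigma\preceq I\otimes\mathbb Eaa^\top\preceq\alpha I$. By Jensen's inequality, $\|\mathbb E_\omega Y_\sigma\otimes a\|^2\le\alpha$. The first maximum is therefore over $2^s$ centered Gaussians of variance at most $\alpha$, and its mean is at most $\sqrt{2\alpha s\ln2}$.

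The second maximum is over Gaussian quadratic forms $W_\sigma$ with matrices $\Sigma_\sigma$. If $\lambda_i\in[0,\alpha]$ are the eigenvalues of $\Sigma_\sigma$, then
$$\mathbb Ee^{W_\sigma/(4\alpha)}=\prod_i\Big(1-\frac{\lambda_i}{2\alpha}\Big)^{-1/2}\le e^{U/(2\alpha)}.$$
Jensen's inequality gives $\mathbb E\max_\sigma W_\sigma\le4\alpha\ln\big(2^se^{U/(2\alpha)}\big)\le2U+3\alpha s$. ∎

### E.3 Finite precision

Under Assumption 5.1, round each updated model to a grid of mesh $T^{-q-1}/\sqrt d$. Rounding is a fixed map, so exactness is preserved.

All odds in Algorithms 1 and 2 are $O(T)$. By (3) and (9), the random update $U(x)=x+(1+o)\xi\Delta_j(x)$ satisfies
$$\mathbb E\|U(x)-U(x')\|^2\le(\rho^2+Co/T^2)\|x-x'\|^2\le(1+C/T)\|x-x'\|^2 .$$
By Minkowski's inequality, rounded and unrounded runs with the same coins differ by $O(T^{-q})$ in root mean square. This changes only the constants in our bounds. In the Gaussian branch of Corollary 4.2, we add the deterministic rounding error to $\gamma$, which also costs only a constant factor.

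Every iterate has norm $O(T)$, so $O(\log(dT))$ bits per coordinate suffice. The coins can be regenerated from the seed.
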